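# When Does Multi-task Learning Lower Portfolio Risk? Of Two Correlated Sectors, One Almost Always Gains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the returns of other sectors can lower the out-of-sample variance of a sector's minimum variance portfolio by a fixed percentage, relative to the minimax rule that uses this sector alone. We work in a Gaussian approximate factor model with dimensions proportional to the sample size and no sparsity. Of two sectors whose idiosyncratic returns are non-negligibly correlated, at least one gains, with a single exception: both have inverse Marchenko–Pastur spectra of the same index, so that their optimal shrinkage curves are parallel lines. In a market of $M$ mutually correlated sectors without such a pair, at least $M-1$ sectors gain, and this count is sharp. We also classify all two-sector markets in which neither sector gains. The relatedness of the pervasive factors plays no role at this order. A polynomial-time portfolio improves on the benchmark whenever any rule can, and asymptotically never does worse.

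**Keywords:** Multi-task learning, Minimum variance portfolio, Factor model, Nonlinear shrinkage, Free probability

## 1 Introduction

The manager of a sector fund may hold only the assets of one sector, but can observe the returns of all sectors. The sectors move together, and each has about as many assets as there are usable observations. It is tempting to estimate them jointly.

Fan, Wu and Yang (2025) do so by penalizing the distances between the sectors' factor spaces. They prove consistency and report gains in performance averaged over sectors. Their theory, like that of Li, Cheng, Fan and Wang (2018) on auxiliary variables, compares upper bounds for particular estimators. It also assumes enough sparsity to make the single-sector estimator consistent. The underlying question therefore remains: *when is a multi-task portfolio less risky, at first order, than the best that can be done with the sector's own returns?*

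Correlation alone is not the answer. The Gaussian likelihood factors into the marginal law of one sector and the regression of the others on it. Under an inverse Wishart prior these two parts are independent, and the other sectors are exactly useless however strongly they are correlated. We show that this example, and a family built from it, are essentially the only obstacle to an overall gain.

We make four contributions. (1) The main result, Theorem 3, shows that two correlated sectors cannot both fail to gain unless their spectra belong to one explicit family. The condition involves only the two individual spectra, and nothing about how the sectors are related. (2) Theorem 4 lists all two-sector markets in which neither sector gains. (3) Theorem 2, on which both rest, characterizes the sectors that gain. (4) Theorem 1 gives a portfolio that finds the gain without knowing which sectors are useful. The benchmark throughout is the minimax risk over all measurable single-sector rules.

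Our work belongs first to multi-task and transfer learning. Duan and Wang (2023) adapt to an unknown distance between task parameters, and Chai, Fan, Gao and Yin (2026) transfer between factor models with similar loadings. We assume no similarity between parameters. The gain comes from observing different assets on the same dates. Its direction recalls the causal asymmetry of Schölkopf et al. (2012), for which Zscheischler, Janzing and Zhang (2011) proposed freeness as a criterion.

The second connection is to high-dimensional portfolio allocation. For one panel without sparsity, the standard is nonlinear shrinkage (Ledoit and Péché, 2011; Ledoit and Wolf, 2017); see Bodnar, Derumigny and Parolya (2026) for recent developments. Benaych-Georges, Bouchaud and Potters (2023) clean the cross-covariance of two panels, and suggest that information from the other blocks could improve their estimator. Our portfolio is a several-matrix version of Krylov filtering (Goldstein, Reed and Scharf, 1998). Semerjian (2024) uses polynomial estimators in matrix denoising.

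The third connection is to characterizations of the Wishart law. The independence mentioned above is classical (Dawid and Lauritzen, 1993). Geiger and Heckerman (2002) and Massam and Wesołowski (2006) prove converses for random matrices of fixed size with densities. The closest free result is that of Szpojankowski (2017). It corresponds to two sectors of equal size whose off-diagonal precision block is a multiple of an orthogonal matrix. We allow any sizes and any such block. Our proofs adapt Voiculescu's (1999) liberation argument, free Wick polynomials (Anshelevich, 2004), subordination (Biane, 1998), the regression method of Bożejko and Bryc (2006), and the continued fraction of Letac and Seshadri (1983).

Section 2 sets out the model and the portfolio, Section 3 states the theory, Section 4 gives examples, and Section 5 concludes. Proofs are in the Appendix.

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\operatorname{Tr}$ for the trace, and $\operatorname{tr}=T^{-1}\operatorname{Tr}$. The letter $C$ denotes constants. Limits are taken as $T\to\infty$, in probability for random quantities.

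## 2 Multi-sector Factor Model

### 2.1 Model and MVP Preliminaries

There are $M\ge2$ sectors. The $p_m$ returns of sector $m$ follow
$$r_t^{(m)}=B^{(m)}F_t^{(m)}+e_t^{(m)},\qquad t=1,\dots,T. \tag{2.1}$$
The stacked vectors $F_t$ and $e_t$ are independent, centered Gaussian, and i.i.d. over time. The factors are latent, with $\operatorname{Cov}(F_t^{(m)})=I_{K_m}$. Their covariance across sectors is arbitrary, so they may be identical, partly shared or independent.

Let $\Sigma=\operatorname{Cov}(e_t)$, and let $J_m$ project onto the coordinates of sector $m$. We identify the block $\Sigma_{mm'}$ with $J_m\Sigma J_{m'}$. The return covariance of sector $m$ is $\Sigma_r^{(m)}=B^{(m)}B^{(m)\top}+\Sigma_{mm}$.

A portfolio for sector $m$ is a vector $w\in\mathbb R^{p_m}$ with $w^\top1=1$. The minimum variance portfolio (MVP) minimizes $w^\top\Sigma_r^{(m)}w$. Let $h_m$ be the residual of the vector of ones after projection on the columns of $B^{(m)}$. We measure out-of-sample variance on the scale
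$$\mathcal L_m(w)=\|h_m\|^2\,w^\top\Sigma_r^{(m)}w. \tag{2.2}$$

### 2.2 The Multi-task Portfolio

A *word* is a finite product of the $J_m$ and a letter $x$. We write $u(S)$ for the word $u$ with the matrix $S$ substituted for $x$. Let $\mathcal P_m^{\rm mt}$ be the real span of $J_m$ and the words $J_mxJ_{m_1}x\cdots J_{m_{k-1}}xJ_m$. These words are round trips that start and end in sector $m$. Let $\mathcal P_m^{\rm ind}$ be the span of those that never leave it.

**Algorithm 1.** Put $n'=\lceil T^{2/3}\rceil$, $n=T-n'$ and $L=\lfloor\log T/(3\log M)\rfloor$.

1. Let $R_m$ be the $p_m\times n$ matrix of the first $n$ returns of sector $m$, and $\hat U_m$ its $K_m$ leading left singular vectors.
2. Set $\hat E_m=(I-\hat U_m\hat U_m^\top)R_m$, $\hat S_{mm'}=\hat E_m\hat E_{m'}^\top/T$ and $\hat h_m=(I-\hat U_m\hat U_m^\top)1$.
3. Let $\mathcal V_m$ be spanned by the columns of $\hat U_m$, by $\hat h_m$, and by all vectors $\hat S_{mm_1}\hat S_{m_1m_2}\cdots\hat S_{m_{k-1}m}\hat h_m$ with $1\le k\le L$.
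4. Let $\hat w_m$ minimize $\sum_{t>n}(w^\top r_t^{(m)})^2$ over the portfolios in $\mathcal V_m$.

The *individual version* keeps only the products with all $m_i=m$. The dimension $\ell$ of $\mathcal V_m$ is at most $K_m+T^{1/3}$, so the algorithm runs in polynomial time. When $\ell<n'$, the last step has a known exact cost (Kempf and Memmel, 2006):
$$\mathrm E\big[\mathcal L_m(\hat w_m)\mid \Sigma,\ r_1,\dots,r_n\big]=\frac{n'-1}{n'-\ell}\ \min_{w\in\mathcal V_m,\ w^\top1=1}\mathcal L_m(w). \tag{2.3}$$

## 3 Asymptotic Theory

**Assumption 1.** $M$ and the $K_m\ge0$ are fixed and known, and $p_m/T\to c_m\in(0,\infty)$. The eigenvalues of $B^{(m)\top}B^{(m)}/p_m$, and the ratios $\|h_m\|^2/p_m$, are bounded away from zero and infinity.

**Assumption 2.** There are constants $0<a<b$ with $aI\preceq\Sigma\preceq bI$. For every word $u$, $\operatorname{tr}u(\Sigma)$ converges to a number $\mu(u)$.

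**Assumption 3.** Let $v_m=h_m/\|h_m\|$, and let $Q$ project onto the direct sum of the column spaces of the $B^{(m)}$. For every $m$ and every word $u$,
$$v_m^\top u(\Sigma)v_m\to\mu(J_mu)/c_m,\qquad\|Qu(\Sigma)v_m\|\to0.$$

Assumption 1 makes the factors pervasive and the portfolio risk diversifiable. Assumption 2 is the bounded-eigenvalue condition of Chamberlain and Rothschild (1983). For deterministic $\Sigma$, the convergence always holds along a subsequence. We call $\mu$ the *profile* of the market.

We allow $\Sigma$ to be random, drawn once and independently of the factors. Assumption 3 puts the budget constraint in general position, as in Ledoit and Wolf (2017). It holds whenever the law of $\Sigma$ is invariant under separate rotations of the sectors.

Define
$$\mathcal R_m^{\rm ind}=\inf_{\hat w}\ \sup_\Sigma\ \limsup_{T\to\infty}\mathrm E\,\mathcal L_m(\hat w).$$
The supremum is over all sequences $\Sigma$ satisfying Assumptions 2 and 3 with profile $\mu$. The infimum is over all measurable rules based on the returns of sector $m$. These rules may also know $\mu$ and the loadings. Define $\mathcal R_m^{\rm mt}$ in the same way for rules based on all sectors. We say that **sector $m$ gains** if $\mathcal R_m^{\rm mt}<\mathcal R_m^{\rm ind}$.

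Assumptions 1–3 are in force from now on.

**Lemma 1.** *Let $S=T^{-1}\sum_{t\le n}e_te_t^\top$ with $n/T\to1$. There is a von Neumann algebra with a faithful finite trace $\tau$, self-adjoint elements $s,\sigma$ and projections $J_m$, determined by $\mu$, such that for every product $u$ of $S$, $\Sigma$ and the $J_m$,*
$$\operatorname{tr}u(S,\Sigma)\to\tau(u(s,\sigma)),\qquad v_m^\top u(S,\Sigma)v_m\to\tau(J_mu(s,\sigma))/c_m,\qquad\|Qu(S,\Sigma)v_m\|\to0.$$

All moments are real, so we work with real algebras. Write $\tau_m=\tau/c_m$ and $A_m=J_m\sigma J_m$. The *spectrum of sector $m$* is the law of $A_m$ under $\tau_m$.

For $\bullet\in\{{\rm ind},{\rm mt}\}$, let $D_m^\bullet$ be the conditional expectation of $A_m$ onto the von Neumann algebra generated by $\{u(s):u\in\mathcal P_m^\bullet\}$. Put
$$\rho_m^\bullet=1\big/\tau_m\big((D_m^\bullet)^{-1}\big).$$
The element $D_m^{\rm ind}$ is a function of $J_msJ_m$. This function is the optimal shrinkage curve of Ledoit and Péché (2011).

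**Theorem 1.** *For every sector $m$:*

*(a) Algorithm 1 satisfies $\limsup\mathrm E\,\mathcal L_m(\hat w_m)\le\rho_m^{\rm mt}\le\rho_m^{\rm ind}$.*

*(b) $\mathcal R_m^{\rm ind}=\rho_m^{\rm ind}$, and the individual version of the algorithm attains this value.*

Thus nonlinear shrinkage is the right benchmark, and the multi-task portfolio never falls behind it. Neither $\rho_m^{\rm ind}$ nor $\rho_m^{\rm mt}$ depends on the loadings or on the relatedness of the pervasive factors.

To decide when the inequality is strict, regress the other sectors' idiosyncratic returns on those of sector $m$. With $J_m^\perp=1-J_m$, the limiting slope and residual covariance are
$$\beta_m=J_m^\perp\sigma A_m^{-1},\qquad\Gamma_m=J_m^\perp\sigma J_m^\perp-\beta_mA_m\beta_m^*,$$
where $A_m^{-1}$ is the inverse within sector $m$. Let $\mathcal G_m$ be the algebra generated by $J_m$ and all $\beta_m^*u(\Gamma_m)\beta_m$, with $u$ a word. Recall that $A_m$ is *free* from $\mathcal G_m$ if every alternating product of centered polynomials in $A_m$ and centered elements of $\mathcal G_m$ has trace zero.

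**Theorem 2.** *The following are equivalent: (i) sector $m$ gains; (ii) $\rho_m^{\rm mt}<\rho_m^{\rm ind}$; (iii) $A_m$ is not free from $\mathcal G_m$.*

So if any rule beats the benchmark, Algorithm 1 does. The criterion does not depend on which $T$ is used to estimate a given market, and it covers $p_m>T$. It concerns infinitely many moments, however, and it can fail in any one prescribed sector. Our main result is that it can hardly fail in two.

Call sectors $m\ne m'$ *linked* if $\lim\operatorname{tr}(\Sigma_{mm'}\Sigma_{m'm})>0$. Say that sector $m$ is *inverse Marchenko–Pastur* with index $\delta>0$ and scale $\theta>0$ if its spectrum has density proportional to
$$y^{-2}\sqrt{(y-y_-)(y_+-y)}\ \text{ on }[y_-,y_+],\qquad y_\pm=\theta\big(\sqrt{c_m+\delta}\mp\sqrt{c_m}\big)^{-2}. \tag{3.1}$$
This is the limiting spectrum of $\theta TW^{-1}$, where $W$ is a standard Wishart matrix with $p_m+\delta T$ degrees of freedom. By conjugacy, its shrinkage curve is the line $\lambda\mapsto(\theta+\lambda)/(1+\delta)$. We assign index $\infty$ to a one-point spectrum, whose curve is constant.

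A pair of sectors is *exceptional* if both are inverse Marchenko–Pastur with the same index $\delta\in(0,\infty]$. Their shrinkage curves are then parallel lines.

**Theorem 3.** *If two sectors are linked and do not form an exceptional pair, then at least one of them gains. This remains true when only these two sectors are observed.*

**Corollary 1.** *If some linked pair is not exceptional, then*
$$\limsup\ \frac1M\sum_m\mathrm E\,\mathcal L_m(\hat w_m)<\frac1M\sum_m\mathcal R_m^{\rm ind}.$$
*If all pairs are linked and none is exceptional, then at least $M-1$ sectors gain.*

The corollary follows at once from Theorems 1–3. Average risk across sectors is the criterion by which Fan, Wu and Yang (2025) tune their method. In particular, if one sector has a nonlinear shrinkage curve and is linked to any other, multi-task learning strictly lowers this average.

The exception cannot be removed, and it can be described completely. Let $M=2$ and $\delta,\theta_1,\theta_2>0$. Let $H$ be a sequence of $p_1\times p_2$ matrices with bounded norms and a limiting singular value distribution. Draw $\Omega=\Sigma^{-1}$ with $\Omega_{12}=H$, and with diagonal blocks having density proportional to
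$$(\det\Omega)^{\delta T/2}\exp\{-T(\theta_1\operatorname{Tr}\Omega_{11}+\theta_2\operatorname{Tr}\Omega_{22})/2\}\quad\text{on }\{\Omega\succ0\}. \tag{3.2}$$

**Theorem 4.** *Let $M=2$.*

*(a) Under (3.2), Assumption 2 holds, with the eigenvalue bounds valid with probability tending to one. Sector $m$ is inverse Marchenko–Pastur with index $\delta$ and scale $\theta_m$. The sectors are linked if $\lim\operatorname{tr}HH^\top>0$.*

*(b) Neither sector gains if and only if the sectors are not linked, or both spectra are single points, or the profile is one of those in (a).*

## 4 Examples

In these examples we rotate each sector at random, so that Assumption 3 holds.

**Shared pervasive factors.** Suppose all sectors have the same $F_t$, and the blocks $\Sigma_{mm'}$ with $m\ne m'$ have rank $o(T)$. Then $\beta_m=0$, and no sector gains. Complete homogeneity of the pervasive factors has no first-order value here.

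**Many shared weak factors.** Let $e_t^{(m)}=L_mf_t+\varepsilon_t^{(m)}$, where $f_t$ and the $\varepsilon_t^{(m)}$ are independent standard Gaussian vectors. Let $\dim f_t$ be proportional to $T$, and let the $L_m$ have independent $N(0,1/T)$ entries. Averaging over the other sectors' loadings shows that the conditional expectation of $\beta_m^*\beta_m$ given $A_m$ is a positive multiple of $(A_m-1)A_m^{-2}$. Freeness would make it constant, so every sector gains.

**The count $M-1$ is sharp.** Let $\Sigma_{11}$ be randomly rotated, with a spectrum that is neither a point nor of the form (3.1). For $m\ge2$ let $e_t^{(m)}=G_me_t^{(1)}+\varepsilon_t^{(m)}$, where the $G_m$ have independent $N(0,1/T)$ entries and $\varepsilon_t^{(m)}$ is independent white noise. Sector 1 does not gain, by Theorem 2. Every other sector does, by Theorem 3.

**The gain can be large.** Let $p_1=p_2$ and $c_1=c<1$. Let sector 1 have spectrum (3.1) with $\theta=c+\delta$, so that $\tau_1(A_1^{-1})=1$. If $\Sigma_{11}=\theta TW^{-1}$, then $\operatorname{Tr}(\theta I+S_{11})^{-1}$ has the law of $\theta^{-1}\operatorname{Tr}W(W+W')^{-1}$, with $W'$ an independent standard Wishart matrix with $T$ degrees of freedom. Taking means gives
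$$\mathcal R_1^{\rm ind}=1+c/(1+\delta).$$
Now let $e_t^{(2)}=\Sigma_{11}^{-1/2}e_t^{(1)}+\epsilon z_t$, with $z_t$ independent white noise. The sample slope $\hat\beta=s_{21}s_{11}^{-1}$ satisfies $\|\hat\beta^*\hat\beta-A_1^{-1}\|=O(\epsilon)$. By (A.6) below, $\rho_1^{\rm mt}\le1+O(\epsilon^2)$. For $c$ near one and suitably small $\delta$ and $\epsilon$, the second sector almost halves the variance.

## 5 Conclusion

Outside an explicit Wishart-type family, correlated sectors cannot be mutually useless, and one adaptive portfolio finds the improvement. The first-order gain comes from the dependence that remains after the pervasive factors are removed.

The results assume Gaussian, serially independent returns and a budget vector in general position. The benchmark is minimax over a profile, so it does not reward rules that exploit sparsity. For a sector that gains, we prove $\mathcal R_m^{\rm mt}\le\rho_m^{\rm mt}$ but do not claim equality.

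## Appendix: Proofs

We use two standard facts from free probability.

**(F1)** Take two independent families of uniformly bounded matrices, each with convergent joint moments. If one is invariant under orthogonal conjugation, they are asymptotically free (Collins and Śniady, 2006). Their limiting mixed moments are then determined by those of the two families.

**(F2)** If $\{a_i\}$ and $\{g_i\}$ are free under a normalized trace $\varphi$, then
$$\varphi(a_0g_0\cdots a_kg_k)=\sum_\pi\varphi_\pi[a_0,\dots,a_k]\,\kappa_{K(\pi)}[g_0,\dots,g_k].$$
Here $\pi$ runs over noncrossing partitions, $K(\pi)$ is the Kreweras complement, and $\kappa$ denotes free cumulants (Nica and Speicher, 2006, Theorem 14.4).

In A.2–A.4 the target is sector 1, and we drop its index from $p,J,A,B,h,\beta,\Gamma,\mathcal G,\mathcal P,\rho,\mathcal L$ and $\mathcal R$.

### A.1 Proof of Lemma 1

Condition on $\Sigma$. Write $u=y_0xy_1\cdots xy_k$, where each $y_i$ is a product of $\Sigma$ and projections, and evaluate $x$ at $S$. Gaussian integration by parts gives
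$$\mathrm E[Su]=\frac nT\Sigma\,\mathrm Eu+\sum_{u=u_1xu_2}\mathrm E[\operatorname{tr}(\Sigma u_1)Su_2]+\frac1T\sum_{u=u_1xu_2}\mathrm E[Su_1^\top\Sigma u_2], \tag{A.1}$$
where the sums run over the occurrences of $x$. All moments of $\|S\|$ are bounded, so the last sum is $O(1/T)$ in norm. By the Gaussian Poincaré inequality, $\operatorname{tr}u$ and $z^\top uz'$, for unit vectors $z,z'$, have variance $O(1/T)$.

Induction on $k$ now shows that all normalized traces converge and that $\|\mathrm Eu(S)-(\mathcal Tu)(\Sigma)\|\to0$, where
$$\mathcal Tu=\sum_{0=i_0<i_1<\dots<i_r=k}q_{i_0+1,i_1}\cdots q_{i_{r-1}+1,i_r}\ y_0\,x\,y_{i_1}\,x\cdots x\,y_{i_r}. \tag{A.2}$$
The weights are defined by
$$q_{ii}=1,\qquad q_{ij}=\sum_{i=l_0<\dots<l_d=j}t_{l_0l_1}\cdots t_{l_{d-1}l_d},\qquad t_{ij}=\lim\operatorname{tr}(\Sigma y_iSy_{i+1}\cdots Sy_{j-1}).$$
Indeed, (A.2) solves the limiting form of (A.1). In words, $\mathcal T$ cuts the $k$ letters $x$ into intervals and collapses each interval to one letter, with a weight depending only on that interval.

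Assumptions 2 and 3, applied to $\mathcal Tu$, give the three limits; recall that $Q$ has bounded rank. The algebra is the GNS representation of the limiting trace. $\square$

For later use, let $y$ be a polynomial in $\sigma$ and the projections. With $u,u_1,u_2$ evaluated at $s$, the proof gives
$$\tau(yu)=\tau\big(y\,(\mathcal Tu)(\sigma)\big), \tag{A.3}$$
$$\tau(ysu)=\tau(y\sigma u)+\sum_{u=u_1xu_2}\tau(u_1\sigma)\,\tau(ysu_2), \tag{A.4}$$
$$\tau(yus)=\tau(yu\sigma)+\sum_{u=u_1xu_2}\tau(yu_1s)\,\tau(\sigma u_2). \tag{A.5}$$
The last identity is the transpose of (A.4).

### A.2 Proof of (2.3) and Theorem 1(a)

Write a portfolio in $\mathcal V_1$ as $w_*+V\gamma$. Here $w_*$ is the best one, and the columns of $V$ are a $\Sigma_r^{(1)}$-orthonormal basis of the vectors in $\mathcal V_1$ that sum to zero. The return of $w_*$ is independent of $V^\top r_t^{(1)}$. Step 4 is therefore a Gaussian regression on $\ell-1$ standard regressors. Its expected squared error is $(\ell-1)/(n'-\ell)$ times the variance of $w_*$, which gives (2.3).

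Let $D=D_1^\bullet$. For $u$ in the corresponding algebra, $\tau(u^*Au)=\tau(u^*Du)$. Hence
$$\tau_1(2u-u^*Au)=1/\rho^\bullet-\|D^{1/2}u-D^{-1/2}\|_2^2, \tag{A.6}$$
where $\|y\|_2^2=\tau_1(y^*y)$. By density, $1/\rho^\bullet$ is the supremum of the left side over $u\in\mathcal P^\bullet$. In particular $\rho^{\rm mt}\le\rho^{\rm ind}$.

Let $E_m$ contain the first $n$ idiosyncratic returns of sector $m$. Let $\Pi_m$ project onto the columns of $B^{(m)}$, and let $P_m$ project onto the span of the factor paths in $\mathbb R^n$.

With probability at least $1-e^{-T/C}$, we have $\|E_m\|\le C\sqrt T$, and the nonzero singular values of $R_m-E_m$ are of order $T$. By Wedin's (1972) theorem, the leading left and right singular projections of $R_m$ are then within $C/\sqrt T$ of $\Pi_m$ and $P_m$. Since $\hat E_m$ is $R_m$ with these projections removed on both sides,
$$\|\hat E_m-(I-\Pi_m)E_m(I-P_m)\|\le C,\qquad\|\hat h-h\|\le C.$$

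By Lemma 1, $\|Qu(S)h\|=o_p(\|h\|)$ for every word $u$. Also, $P_m$ is uniformly distributed, has fixed rank, and is independent of $(\Sigma,e)$. So $\|P_mz\|=o_p(\|z\|)$ for any vector $z$ determined by $(\Sigma,e)$. Induction on the length of $u$ gives
$$\|u(\hat S)\hat h-u(S)h\|=o_p(\|h\|).$$

Fix $u\in\mathcal P^\bullet$ and put $z=u(\hat S)\hat h$. For large $T$, this vector lies in the space $\mathcal V_1$ of the corresponding version of the algorithm. With $U$ an orthonormal basis of the columns of $B$, set
$$w=z-\hat U_1(U^\top\hat U_1)^{-1}U^\top z\in\mathcal V_1.$$
Then $B^\top w=0$ and $w=u(S)h+o_p(\|h\|)$. By Lemma 1,
$$\frac1{\mathcal L(w/w^\top1)}\ \ge\ \frac{2w^\top h-w^\top\Sigma_{11}w}{\|h\|^2}\ \longrightarrow\ \tau_1(2u-u^*Au).$$
Thus the minimum in (2.3) is at most $\rho^\bullet+o_p(1)$.

On the event above, the choice $u=J$ bounds this minimum by $C$. Off the event, equal weights belong to $\mathcal V_1$ and bound it by $CT$. The minimum is therefore uniformly integrable. Since $\ell/n'\to0$, we obtain $\limsup\mathrm E\mathcal L\le\rho^\bullet$ for both versions. $\square$

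### A.3 Proof of Theorem 1(b)

It remains to prove the lower bound. Take a deterministic sequence with profile $\mu$, and rotate the sectors by independent Haar orthogonal matrices. Let $\bar D=\mathrm E[\Sigma_{11}\mid e_1^{(1)},\dots,e_T^{(1)}]$.

**Step 1: the Bayes risk.** Reveal the factors, which are independent of $(\Sigma,e)$. The conditional variance of any portfolio is then at least $1/1^\top(BB^\top+\bar D)^{-1}1$. Moreover,
$$1^\top(BB^\top+\bar D)^{-1}1=\min_\gamma\big\{(1-B\gamma)^\top\bar D^{-1}(1-B\gamma)+\|\gamma\|^2\big\}\le h^\top\bar D^{-1}h+C.$$
The law of $\bar D$ is rotation invariant. By Jensen's inequality, every rule satisfies
$$\mathrm E\mathcal L\ge\big\{\mathrm E\,p^{-1}\operatorname{Tr}\bar D^{-1}+o(1)\big\}^{-1}. \tag{A.7}$$

**Step 2: regularity of $\bar D$.** Let $S_{11}$, computed from all $T$ observations, have eigenvalues $\lambda_i$, and work in its eigenbasis. The posterior density of $\Sigma_{11}$ on its orbit is proportional to $\exp\{-T\operatorname{Tr}(\Sigma_{11}^{-1}S_{11})/2\}$. Sign changes preserve this density, so $\bar D$ is diagonal, with entries $d_i\in[a,b]$.

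Integrate $(\Sigma_{11})_{ij}$ by parts along the rotations of the $(i,j)$ plane. This gives
$$d_j-d_i=T(\lambda_i-\lambda_j)\,\mathrm E\big[(\Sigma_{11})_{ij}(\Sigma_{11}^{-1})_{ij}\mid S_{11}\big].$$
Thus $d_i=d_j$ when $\lambda_i=\lambda_j$. By Cauchy–Schwarz,
$$p^{-2}\sum_{\lambda_i\ne\lambda_j}\frac{|d_i-d_j|}{|\lambda_i-\lambda_j|}\le\frac{Tb}{pa}\le C.$$

Partition the line into dyadic intervals of length $2^{-k}$, shifted so that no endpoint is an atom of the law of $JsJ$. Let $\Delta_k$ be $2^kp^{-2}$ times the sum of $|d_i-d_j|$ over pairs whose eigenvalues share an interval. The last display gives $\sum_{k\ge0}\Delta_k\le C$. So for any $\epsilon>0$, some $k\le C/\epsilon^2$ has $\mathrm E\Delta_k\le\epsilon^2$.

Let $f$ be the step function that averages the $d_i$ over each of these intervals. Consider $p^{-1}\sum_i|d_i-f(\lambda_i)|$. Intervals with at least $\epsilon2^{-k}p$ eigenvalues contribute at most $\Delta_k/\epsilon$. The others contribute at most $b\epsilon(\|S_{11}\|+2)$. The expectation is therefore at most $C\epsilon$.

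**Step 3: conclusion.** Put $g=1/f(S_{11})$. Step 2 gives
$$\mathrm E\,p^{-1}\operatorname{Tr}\bar D^{-1}\le\mathrm E\,p^{-1}\operatorname{Tr}(2g-g^2\Sigma_{11})+C\epsilon.$$
Only finitely many partitions occur. By Lemma 1, the trace on the right converges uniformly over step functions on them with values in $[1/b,1/a]$. By (A.6), each limit is at most $1/\rho^{\rm ind}$. Let $\epsilon\to0$ and apply (A.7). $\square$

### A.4 Proof of Theorem 2

Theorem 1 shows that (ii) implies (i).

**(i) implies (iii).** Suppose that $A$ is free from $\mathcal G$. Take the prior of A.3 and parametrize $\Sigma$ by $\Sigma_{11}$, the regression slope and the residual covariance. Rotate $\Sigma_{11}$ by one more independent Haar matrix, leaving the other two parameters unchanged.

The new covariance has bounded eigenvalues, and its law is invariant under sector rotations. The trace of any word in it expands into two kinds of terms. Terms without $\Sigma_{11}$ are unchanged. The other terms alternate between $\Sigma_{11}$ and matrix versions of elements of $\mathcal G$. By (F1) and the assumed freeness, their limits are also unchanged. So the profile is still $\mu$.

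Under this prior, the other sectors are independent of $\Sigma_{11}$ given $e_1^{(1)},\dots,e_T^{(1)}$. Observing them does not change $\bar D$. The proof in A.3 then gives $\mathcal R^{\rm mt}\ge\rho^{\rm ind}$, and the sector does not gain.

**(iii) implies (ii).** Suppose that $\rho^{\rm mt}=\rho^{\rm ind}$. We prove that $A$ is free from $\mathcal G$.

*Step 1: a population identity.* Apply (A.6) with $\bullet={\rm mt}$ and $u=(D_1^{\rm ind})^{-1}$. It gives $D_1^{\rm mt}=D_1^{\rm ind}$, which commutes with $JsJ$. Hence $\tau(Asu)=\tau(Aus)$ for all $u\in\mathcal P^{\rm mt}$, evaluated at $s$. By (A.4) and (A.5),
$$\sum_{u=u_1xu_2}\big\{\tau(u_1\sigma)\,\tau(Asu_2)-\tau(Au_1s)\,\tau(\sigma u_2)\big\}=0. \tag{A.8}$$
Formula (A.2) gives the formal identities
$$\sum_{u=u_1xu_2}(\mathcal Tu_1)x\otimes\mathcal T(xu_2)=\sum_{\mathcal Tu=u_1xu_2}u_1x\otimes xu_2=\sum_{u=u_1xu_2}\mathcal T(u_1x)\otimes x\,\mathcal Tu_2.$$
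Indeed, each side sums over interval partitions with one marked interval. The left side locates this interval by its first letter, and the right side by its last.

Define
$$\partial u=\sum_{u=u_1xu_2}u_1(\sigma)\sigma J\otimes J\sigma u_2(\sigma),\qquad\Phi(y\otimes y')=\tau(y)\tau(Ay')-\tau(Ay)\tau(y').$$
By (A.3), equation (A.8) says that $\Phi(\partial\,\mathcal Tu)=0$. Since $\mathcal Tu$ equals $u$ plus terms of lower degree, $\mathcal T$ maps $\mathcal P^{\rm mt}$ onto itself. Therefore
$$\Phi(\partial u)=0\qquad\text{for all }u\in\mathcal P^{\rm mt}. \tag{A.9}$$

*Step 2: $\partial$ annihilates the regression.* The map $\partial$ obeys the Leibniz rule, and $\partial(JxJ)=A\otimes A$. The series $b^{-1}\sum_{j\ge0}(J-JxJ/b)^j$ converges geometrically to $A^{-1}$ at $x=\sigma$. Its termwise derivative converges in the projective tensor norm, for which $\Phi$ is continuous. So (A.9) extends to expressions that also contain $A^{-1}$.

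The Leibniz rule applied to $AA^{-1}=J$ gives $\partial A^{-1}=-J\otimes J$. With $\sigma_{21}=J^\perp\sigma J=\beta A$, we obtain
$$\partial\beta=\sigma_{21}\otimes AA^{-1}-\sigma_{21}\otimes J=0,\qquad\partial\beta^*=0,\qquad\partial\Gamma=\sigma_{21}\otimes\sigma_{21}^*-\beta A\otimes A\beta^*=0.$$
Thus $\partial$ vanishes on $\mathcal G$.

For a Laurent polynomial $f$, the derivative $\partial f(A)$ is $yz\{f(y)-f(z)\}/(y-z)$ evaluated at $y=A\otimes J$ and $z=J\otimes A$. Applying $\Phi$ multiplies this by $z-y$ and then takes $\tau\otimes\tau$.

Consider a product $f_1g_1\cdots f_kg_k$, with $f_i=f_i(A)$ and $g_i\in\mathcal G$. Let $w_i^-$ and $w_i^+$ be its parts before and after $f_i$, with $w_1^-=J$. Then (A.9) becomes
$$\sum_{i=1}^k\big\{\tau(w_i^-A)\,\tau(Af_iw_i^+)-\tau(w_i^-f_iA)\,\tau(Aw_i^+)\big\}=0. \tag{A.10}$$

*Step 3: freeness.* We show by induction on $k$ that these products have the traces prescribed by freeness. The case $k=0$ is trivial. Splitting off scalars reduces $k$, so we may assume that $g_1,\dots,g_k$ and $f_2,\dots,f_k$ are centered. We must show that $\tau(f(A)w_1^+)=0$ for every Laurent polynomial $f$.

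For $i\ge2$, the induction hypothesis gives $\tau(f(A)w_i^+)=0$ for every $f$. Only the first term of (A.10) remains:
$$\tau(A)\,\tau(Af_1w_1^+)=\tau(Af_1)\,\tau(Aw_1^+).$$
Also $\tau(w_1^+)=0$. For $k=1$ this is the centering. For $k\ge2$, cyclicity merges $g_k$ with $g_1$, so the induction hypothesis applies, and the free value is zero.

Taking $f_1=A^{-1}$ now gives $\tau(Aw_1^+)=0$. Hence $\tau(Af_1w_1^+)=0$ for every $f_1$, which completes the induction. $\square$

### A.5 Proof of Theorem 3

Adding sectors can only lower $\rho_m^{\rm mt}$, so we may take $M=2$. Suppose that the sectors are linked and that neither gains. By Theorem 2, $A_m$ is free from $\mathcal G_m$ for $m=1,2$.

**Step 1: a joint law for the two spectra.** Put $\sigma_{12}=J_1\sigma J_2\ne0$. Left multiplication by $A_1$ and right multiplication by $A_2$ are commuting self-adjoint operators on $J_1L^2(\tau)J_2$. By the spectral theorem, there are random variables $\xi_1,\xi_2\in[a,b]$ with
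$$\mathrm E[f(\xi_1)g(\xi_2)]=\frac{\tau\big(f(A_1)\,\sigma_{12}\,g(A_2)\,\sigma_{12}^*\big)}{\tau(\sigma_{12}\sigma_{12}^*)}.$$

**Step 2: its conditional laws.** We have $\sigma_{12}=A_1\beta_1^*$ and $A_2=\Gamma_1+\beta_1A_1\beta_1^*$. For large $|z|$, put $g_z=\beta_1^*(z-\Gamma_1)^{-1}\beta_1$, which lies in the norm closure of $\mathcal G_1$. Then
$$\beta_1^*(z-A_2)^{-1}\beta_1=\sum_{k\ge0}g_z(A_1g_z)^k.$$

Apply (F2) to $\tau_1(f(A_1)g_z(A_1g_z)^k)$. Suppose the block containing $f(A_1)$ holds $r$ further letters $A_1$. It contributes $\tau_1(f(A_1)A_1^r)$ and cuts the rest of the product into $r+1$ stretches.

After summing over partitions, a stretch with $j$ letters $g_z$ has a weight $\eta_j$ that does not depend on $f$. These weights satisfy $|\eta_j|\le(C\|g_z\|)^j$, and
$$\eta_1=\tau_1(g_z),\qquad\eta_2=\tau_1(A_1)\{\tau_1(g_z^2)-\tau_1(g_z)^2\}.$$
With $\eta(z)=\sum_j\eta_j$, summing over $k$ gives
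$$\tau_1\big(f(A_1)\beta_1^*(z-A_2)^{-1}\beta_1\big)=\tau_1\Big(\frac{f(A_1)}{1/\eta(z)-A_1}\Big). \tag{A.11}$$

The function $\eta$ is analytic at infinity, with $\eta(z)=\alpha_1/z+\alpha_1\gamma_1/z^2+\cdots$. Here
$$\alpha_1=\tau_1(\beta_1^*\beta_1)>0,\qquad\alpha_1\gamma_1=\tau_1(\beta_1^*\Gamma_1\beta_1)+\tau_1(A_1)\{\tau_1((\beta_1^*\beta_1)^2)-\alpha_1^2\}>0.$$
Replace $f(A_1)$ by $A_1^2f(A_1)$ in (A.11). The leading order in $z$ shows that the law of $\xi_1$ is the spectrum of sector 1 reweighted by $y^2$. It also shows that
$$\tau(\sigma_{12}\sigma_{12}^*)=\alpha_1\tau(A_1^2). \tag{A.12}$$
The full identity then reads
$$\mathrm E\Big[\frac1{z-\xi_2}\,\Big|\,\xi_1\Big]=\frac1{\omega_1(z)-\alpha_1\xi_1},\qquad\omega_1(z)=\frac{\alpha_1}{\eta(z)}=z-\gamma_1-\frac{\lambda_1}z+O(z^{-2}), \tag{A.13}$$
for some constant $\lambda_1$. Expanding in $1/z$,
$$\mathrm E[\xi_2\mid\xi_1]=\gamma_1+\alpha_1\xi_1,\qquad\operatorname{Var}(\xi_2\mid\xi_1)=\lambda_1. \tag{A.14}$$

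The same statements hold with the sectors exchanged. Since $\gamma_1,\gamma_2>0$, we have $\mathrm E\xi_2>\alpha_1\mathrm E\xi_1$ and $\mathrm E\xi_1>\alpha_2\mathrm E\xi_2$. Therefore $\varrho:=\alpha_1\alpha_2<1$.

**Step 3: the marginals are semicircular.** Center both variables; this only translates the argument and the value of each $\omega_m$. Let $G(y)=\mathrm E(y-\xi_1)^{-1}$ for large $|y|$. The exchanged form of (A.13) gives
$$\mathrm E\frac{\omega_2(y)-\alpha_2\xi_2}{y-\xi_1}=1,\qquad\mathrm E\frac{\xi_2\{\omega_2(y)-\alpha_2\xi_2\}}{y-\xi_1}=0.$$
Now condition on $\xi_1$ and use (A.14). Since $\mathrm E[\xi_1/(y-\xi_1)]=yG-1$ and $\mathrm E[\xi_1^2/(y-\xi_1)]=y(yG-1)$, the two equations become
$$(\omega_2-\varrho y)G=1-\varrho,\qquad\alpha_1(\omega_2-\varrho y)(yG-1)=\alpha_2\lambda_1G.$$
Eliminating $\omega_2$ gives
$$\nu_1G^2-yG+1=0,\qquad\nu_1=\frac{\alpha_2\lambda_1}{\alpha_1(1-\varrho)}.$$
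This equation identifies the semicircle law with variance $\nu_1$, or a point mass if $\nu_1=0$. Likewise, $\xi_2$ is semicircular with some variance $\nu_2$.

Restore the means and undo the reweighting by $y^2$. Each spectrum is then a point or has the form (3.1), because any endpoints $0<y_-<y_+$ determine a unique pair $(\delta,\theta)$.

**Step 4: the indices agree.** By (A.14), $\operatorname{Cov}(\xi_1,\xi_2)=\alpha_1\nu_1=\alpha_2\nu_2$. By (A.12), $\alpha_1\tau(A_1^2)=\alpha_2\tau(A_2^2)$. Hence
$$\nu_1/\tau(A_1^2)=\nu_2/\tau(A_2^2).$$
For the law (3.1) with parameters $(\delta_m,\theta_m)$,
$$\nu_m=\Big(\frac{y_+-y_-}4\Big)^2=\frac{\theta_m^2c_m(c_m+\delta_m)}{\delta_m^4},\qquad\tau(A_m^2)=\frac{\theta_m^2c_m(c_m+\delta_m)}{\delta_m^3}.$$
The second formula is the second inverse moment of the Marchenko–Pastur law. The ratio is $1/\delta_m$, and it is zero for a point mass. Thus $\delta_1=\delta_2$, and the pair is exceptional. $\square$

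### A.6 Proof of Theorem 4

Put $V_1=\Omega_{11}-H\Omega_{22}^{-1}H^\top=\Sigma_{11}^{-1}$. Since $\det\Omega=\det V_1\det\Omega_{22}$, the density (3.2) factors. So $V_1$ is independent of $\Omega_{22}$, and $T\theta_1V_1$ is standard Wishart with $p_1+\delta T+1$ degrees of freedom. The same holds for $V_2=\Sigma_{22}^{-1}$. This gives the stated spectra and the eigenvalue bounds.

It also shows that (3.2) is invariant under the alternating updates
$$\Omega_{11}\leftarrow V_1+H\Omega_{22}^{-1}H^\top,\qquad\Omega_{22}\leftarrow V_2+H^\top\Omega_{11}^{-1}H, \tag{A.15}$$
each made with a fresh Wishart matrix.

**The updates contract.** Run (A.15) from two starting points with eigenvalues bounded away from zero and infinity, using the same Wishart matrices. For any fixed number of steps, all these matrices have eigenvalues in a fixed interval $[a',b']\subset(0,\infty)$ with probability tending to one. After the first round, the added terms have norm at most $q=\sup_T\|H\|^2/a'$.

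Suppose the current blocks $Y,Y'$ satisfy $Y\preceq(1+t)Y'$ and $Y'\preceq(1+t)Y$. The added terms $Z,Z'$ then satisfy the same inequalities, and
$$V+Z\preceq V+Z'+tZ'\preceq\Big(1+\frac q{q+a'}\,t\Big)(V+Z').$$
The same bound holds with $Z$ and $Z'$ exchanged. So the two runs approach each other geometrically in spectral norm, at a rate independent of $T$. Their inverses are bounded, and therefore approach each other as well.

**Proof of (a).** Start one run from (3.2) and the other from $\Omega_{22}=I$. By (F1), the second has a limiting profile after any fixed number of steps. By the contraction, the first has a limiting profile too. The claim about links follows from $\Sigma_{12}=-\Sigma_{11}H\Omega_{22}^{-1}$.

**Proof of (b).** If the sectors are not linked, or both spectra are points, freeness is trivial. Under (3.2), the slope and residual covariance for sector 1 are $-\Omega_{22}^{-1}H^\top$ and $\Omega_{22}^{-1}$. They are independent of the rotation-invariant matrix $\Sigma_{11}$. By (F1) and Theorem 2, sector 1 does not gain, and by symmetry neither does sector 2.

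Conversely, suppose that the sectors are linked, neither gains, and the spectra are not both points. By Theorem 3, they have the form (3.1) with a common index $\delta<\infty$ and scales $\theta_1,\theta_2$. Take a deterministic sequence with profile $\mu$. Let $H$ be the off-diagonal block of its inverse, and start (A.15) from this inverse.

Each update replaces one sector's covariance by an independent rotation-invariant matrix with the same limiting spectrum. It leaves the regression on that sector unchanged. By Theorem 2 and (F1), each update therefore preserves the profile $\mu$. By the contraction, $\mu$ is the profile of (3.2). $\square$

## References

Anshelevich, M. (2004). Appell polynomials and their relatives. *International Mathematics Research Notices* 2004, 3469–3531.

Benaych-Georges, F., J.-P. Bouchaud and M. Potters (2023). Optimal cleaning for singular values of cross-covariance matrices. *Annals of Applied Probability* 33.

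Biane, P. (1998). Processes with free increments. *Mathematische Zeitschrift* 227.

Bodnar, T., A. Derumigny and N. Parolya (2026). Higher-order nonlinear shrinkage estimation of large-dimensional covariance and precision matrices. arXiv:2612.04254.

Bożejko, M. and W. Bryc (2006). On a class of free Lévy laws related to a regression problem. *Journal of Functional Analysis* 236.

Chai, J., J. Fan, C. Gao and Q. Yin (2026). SMART fine-tuning factor augmented neural Lasso. arXiv:2604.12288.

Chamberlain, G. and M. Rothschild (1983). Arbitrage, factor structure, and mean-variance analysis on large asset markets. *Econometrica* 51.

Collins, B. and P. Śniady (2006). Integration with respect to the Haar measure on unitary, orthogonal and symplectic group. *Communications in Mathematical Physics* 264.

Dawid, A. P. and S. L. Lauritzen (1993). Hyper Markov laws in the statistical analysis of decomposable graphical models. *Annals of Statistics* 21.

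Duan, Y. and K. Wang (2023). Adaptive and robust multi-task learning. *Annals of Statistics* 51.

Fan, Q., R. Wu and Y. Yang (2025). Adaptive multi-task learning for multi-sector portfolio optimization. arXiv preprint.

Geiger, D. and D. Heckerman (2002). Parameter priors for directed acyclic graphical models and the characterization of several probability distributions. *Annals of Statistics* 30.

Goldstein, J. S., I. S. Reed and L. L. Scharf (1998). A multistage representation of the Wiener filter based on orthogonal projections. *IEEE Transactions on Information Theory* 44.

Kempf, A. and C. Memmel (2006). Estimating the global minimum variance portfolio. *Schmalenbach Business Review* 58.

Ledoit, O. and S. Péché (2011). Eigenvectors of some large sample covariance matrix ensembles. *Probability Theory and Related Fields* 151.

Ledoit, O. and M. Wolf (2017). Nonlinear shrinkage of the covariance matrix for portfolio selection: Markowitz meets Goldilocks. *Review of Financial Studies* 30.

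Letac, G. and V. Seshadri (1983). A characterization of the generalized inverse Gaussian distribution by continued fractions. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* 62.

Li, Q., G. Cheng, J. Fan and Y. Wang (2018). Embracing the blessing of dimensionality in factor models. *Journal of the American Statistical Association* 113.

Massam, H. and J. Wesołowski (2006). The Matsumoto–Yor property and the structure of the Wishart distribution. *Journal of Multivariate Analysis* 97.

Nica, A. and R. Speicher (2006). *Lectures on the Combinatorics of Free Probability*. Cambridge University Press.

Schölkopf, B., D. Janzing, J. Peters, E. Sgouritsa, K. Zhang and J. Mooij (2012). On causal and anticausal learning. *Proceedings of ICML*.

Semerjian, G. (2024). Matrix denoising: Bayes-optimal estimators via low-degree polynomials. *Journal of Statistical Physics* 191.

Szpojankowski, K. (2017). On the Matsumoto–Yor property in free probability. *Journal of Mathematical Analysis and Applications* 445.

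Voiculescu, D. (1999). The analogues of entropy and of Fisher's information measure in free probability theory VI. *Advances in Mathematics* 146.

Wedin, P.-Å. (1972). Perturbation bounds in connection with singular value decomposition. *BIT* 12.

Zscheischler, J., D. Janzing and K. Zhang (2011). Testing whether linear equations are causal: A free probability theory approach. *Proceedings of UAI*.
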